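# Unlabeled Data Can Be Needed Twice: An Algorithm-Independent Separation for Contrastive Learning and Self-Training Under Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Under distribution shift, self-training on top of contrastive pretraining often beats either method alone. Existing theory compares particular algorithms. It leaves open whether a better pretraining objective, or a better source-free adaptation method, could always replace the combination. We show, in two standard models of restricted data access, that none can.

We construct $d$-dimensional adaptation tasks on which linear Barlow Twins, a hinge-loss probe and self-training together reach target accuracy $1-o(1)$. We compare them with every pipeline that uses labeled and unlabeled data in separate stages and visits the unlabeled data once. To beat chance by a constant, such a pipeline needs:

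1. statistical query cost $e^{\Omega(d)}$, on tasks that the combination solves in polynomial time;
2. checkpoints of $M/\mathrm{polylog}\,M$ bits, even with unlimited data and computation, on tasks that the combination solves with $M$ examples and $\mathrm{polylog}\,M$-bit checkpoints.

We then explain why the order of access matters. For two weak-transfer tasks, over any negation-closed hypothesis class and any known input distribution, one order needs only the queries of realizable learning. The other is polynomially equivalent to agnostic learning. Without shift, the exponential separations disappear.

## 1 Introduction

In unsupervised domain adaptation (UDA), a learner has labels from a source distribution and must predict on a target distribution from which it sees only inputs. It can use the unlabeled inputs at two moments. Contrastive learning (CL) uses them before the labels, to build features. Self-training (ST) uses them afterwards, to correct a classifier with its own pseudolabels.

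Garg et al. [9] found that doing both, which they call STOC, gives substantial gains in UDA and little gain in semi-supervised learning (SSL). They explained this in a Gaussian model where one CL algorithm and one ST algorithm each fall short while their composition succeeds. They also noted the cost of the extra stage and asked whether the two benefits could be obtained from a unified method.

Their model cannot tell us whether the extra stage is necessary. Its unlabeled distribution has $O(d)$ parameters, so pretraining could record them and self-training could be simulated later without data. More generally, the second stage sees a distribution that the first stage has already seen. Why should a sufficiently good first stage leave anything behind?

In this paper, we prove that it sometimes must. Call a pipeline *single-visit* if it uses the source labels, then the unlabeled data of both domains, then the source labels again. This includes any pretraining followed by any fine-tuning, and any source training followed by any source-free adaptation. We construct tasks that STOC, with a hinge-loss probe, solves almost perfectly. On the same tasks, single-visit pipelines stay at chance if they are limited either to subexponential statistical query cost or to checkpoints much smaller than STOC's dataset (Theorem 1). Some restriction is unavoidable, since a checkpoint could contain the dataset. Our checkpoint bound shows that, up to polynomial factors in $d$, nothing smaller works.

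Next, we ask which hypothesis classes make the order of access matter. For two basic transfer tasks with a known input distribution, the answer is the gap between realizable and agnostic learning by statistical queries (Theorem 5). Finally, we observe that the exponential separations require distribution shift (Proposition 6).

Section 2 defines the models and Section 3 states the main result. Section 4 gives the construction and its intuition, and Section 5 treats general classes and SSL. Formal statements and proofs are in the appendices.

## 2 Setup and Preliminaries

**Task.** Let $P_S,P_T$ be source and target distributions over $(x,y)\in\mathbb R^d\times\{\pm1\}$. The goal is a classifier with high accuracy under $P_T$. A *labeled stage* (L) has access to $P_S$. An *unlabeled stage* (U) has access to the input marginal of each domain.

A single-visit pipeline has the schedule L→U→L, where stages may be empty. STOC has the schedule U→L→U. A method that mixes labeled and unlabeled losses at every step is not single-visit.

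**Access models.** Pipelines may be randomized and may use any architecture, objective or fixed augmentation. We study two separate restrictions.

1. *Statistical queries (SQ)* [14]. The pipeline adaptively chooses functions with values in $[-1,1]$ and receives their expectations up to an adversarial error. It has *cost* $Q$ if it makes at most $Q$ queries of tolerance $1/Q$. Memory and computation are unlimited. This covers training by approximate population gradients, including full fine-tuning.
2. *Checkpoints.* Each stage knows the distributions that it visits exactly and has unlimited computation. It passes a checkpoint of $B$ bits to the next stage.

**Methods.** Our version of STOC has three stages.

1. *Contrastive pretraining.* Draw $x$ from the equal mixture of the two domains. Let $x',x''$ be independent augmentations, each multiplying the coordinates of $x$ by independent $\mathrm{Unif}[0,1]$ variables. Over $\Phi\in\mathbb R^{k\times d}$, solve the constrained Barlow Twins problem [9, 22]
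$$\min_\Phi\ \mathbb E\|\Phi x'-\Phi x''\|^2\quad\text{subject to}\quad \mathbb E[\Phi x'x'^\top\Phi^\top]=I_k. \tag{1}$$
2. *Linear probing.* Minimize the following objective, and normalize the minimizer:
$$J_\Phi(h)=\mathbb E_{P_S}(1-y\,h^\top\Phi x)_++\tfrac12\|h\|^2. \tag{2}$$
3. *Self-training.* Take normalized gradient steps on the pseudolabel loss $\mathbb E_{P_T}e^{-|h^\top\Phi x|}$. With $\psi(v)=\mathrm{sgn}(v)e^{-|v|}$, a step is
$$h\leftarrow\frac{h+\mathbb E_{P_T}[\psi(h^\top\Phi x)\Phi x]}{\|h+\mathbb E_{P_T}[\psi(h^\top\Phi x)\Phi x]\|}. \tag{3}$$

The augmentations, (1) and (3) are those analyzed in [9]. The probe differs, since [9] uses the exponential loss. With finite samples, we use a separate batch for (1), for (2) and for each step of (3).

## 3 A Single Visit Cannot Replace Pretraining Followed by Self-Training

Let $n$ be sufficiently large, and put
$$d=4n+2,\qquad \delta=n^{-4},\qquad K=\lfloor e^{n/20}\rfloor .$$

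**Theorem 1.** *For every integer $1\le N\le K$ there is a distribution over tasks $(P_S,P_T)$ on $\mathbb R^d$ with the following properties. In each task the labels are balanced, and one linear classifier is Bayes optimal in both domains, with source error at most $\delta$ and target error zero.*

*(i) **STOC succeeds.** On all but an $e^{-\Omega(n^2)}$ fraction of tasks, STOC with $k=n+2$ features and $n$ self-training steps has target accuracy at least $1-2\delta$. This holds with probability at least $1-1/n$ using $N\,\mathrm{poly}(d)$ examples, $\mathrm{poly}(dN)$ time and checkpoints of $O(d^2\log(dN))$ bits. It also holds in the SQ model at cost $\mathrm{poly}(dN)$.*

*(ii) **SQ lower bound.** There are valid oracles under which every single-visit pipeline of cost $Q$ has expected target accuracy at most*
$$\tfrac12+\delta+Q^3/K .$$

*(iii) **Checkpoint lower bound.** Every single-visit pipeline with $B$-bit checkpoints has expected target accuracy at most*
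$$\tfrac12+\delta+\sqrt{B/N}.$$

*The expectations are over the task and the pipeline's randomness.*

**An exponential gap in query cost.** Take $N=1$. STOC runs in polynomial time, while a single-visit SQ pipeline needs cost $e^{\Omega(d)}$ to reach 51% accuracy. The exponent is optimal up to a logarithm. Indeed, the pretraining stage can tabulate update (3) on a fine net of heads at cost $e^{O(d\log d)}$.

**An exponential gap in model size.** Take $N=K$, and let $M$ be STOC's sample size, so that $d=\Theta(\log M)$. STOC passes $O(\log^3M)$ bits between stages. A single-visit pipeline needs $M/\mathrm{polylog}\,M$ bits to reach 51% accuracy, which is nearly the size of the whole sample.

## 4 Theoretical Analysis and Intuitions

**Data distribution.** Fix a set $\mathcal C\subset\{\pm n^{-1/2}\}^n$ of $K$ vectors with $|\langle u,u'\rangle|\le\frac12$ for distinct members. A random set works with positive probability by Hoeffding's inequality, since $K^2e^{-n/8}<1$. A task is specified by the following independent, uniformly random objects:

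- lists $\sigma_1,\dots,\sigma_N$ and $u_1,\dots,u_N$, each consisting of distinct members of $\mathcal C$;
- an index $i\in[N]$ and a table $g:[N]\to[N]$;
- signs $e,f\in\{\pm1\}^N$.

Define unit vectors $a_j=(\mathbf 1_n/\sqrt n,\sigma_j)/\sqrt2$ and $\mu=(\mathbf 1_n/\sqrt n,0)$ in $\mathbb R^{2n}$. Set
$$a=a_i,\qquad \bar u=e_iu_{g(i)},\qquad b=e_if_{g(i)},\qquad \beta=\frac{\delta}{n\sqrt N}.$$
A frequency $\omega\in[n,n+60]$, depending only on $n$, is fixed in Appendix A.2. Define two sums of *ripples*:
$$r_S(p,z)=\beta\sum_{j=1}^N e_j\cos(\omega\langle a_j,p\rangle)\,\mathrm{sgn}\langle u_{g(j)},z\rangle,\qquad r_T(G)=\beta\sum_{j=1}^Nf_j\sin(\omega\langle u_j,G\rangle).$$
Let $\rho_S,\rho_T$ be these functions clipped to $[-\delta,\delta]$.

Inputs have the form $x=(p,z,z,t,t)$, with $p\in\mathbb R^{2n}$, $z\in\mathbb R^n$ and $t\in\mathbb R$.

- **Source.** Here $(p,z)$ is standard Gaussian, $t=0$, and
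$$\mathbb E[y\mid x]=(1-\delta)\,\mathrm{sgn}\langle\mu,p\rangle+\rho_S(p,z).$$
- **Target bulk, with probability $1-\delta$.** Here $p=0$ and $z=\delta G$ with $G\sim\mathcal N(0,I_n)$. The sign $t\in\{\pm1\}$ has $\mathbb E[t\mid G]=\rho_T(G)$, and $y=bt$.
- **Rare target group, with probability $\delta$.** Here $p=\xi a$ with $\xi\sim\mathcal N(0,1)$, while $z=0$, $t=0$ and $y=\mathrm{sgn}\,\xi$.

The conditional means are odd functions, so the labels are balanced. The classifier $\mathrm{sgn}(\langle\mu,p\rangle+bt)$ is Bayes optimal in both domains and has the errors claimed in Theorem 1.

### 4.1 An Intuitive Story

The target bulk has two clusters, $t=\pm1$, and the learner must decide which one is positive. The answer is spread over both domains. The unlabeled data reveal $a$. Along $a$, the source labels reveal $\bar u$. Along $\bar u$, the unlabeled data reveal $b$.

Ripples in different directions are almost orthogonal. A stage that does not yet know the relevant direction must therefore search exponentially many directions, or record $N$ table entries. In a single-visit pipeline, the unlabeled stage comes too early to know $\bar u$.

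A threshold in the correct direction, however, has correlation of order $1/\omega$ with a ripple. STOC contains two thresholds: the kink of the hinge loss and the sign in the pseudolabel. They perform the two lookups, although the algorithm knows nothing about the ripples.

### 4.2 Contrastive Learning Selects What the Probe Reads

**Proposition 2 (Informal; Lemma 7).** *Barlow Twins keeps $z$, $t$ and the single direction $a$ of the $p$ block.*

**Proposition 3 (Informal; Lemma 8).** *The probe puts constant weight on $a$, weight $\Theta(\beta/n)$ on $\bar u$, and essentially no weight on $t$.*

The probe is thus nearly useless on the target. Its value lies in the direction of its pseudolabels.

### 4.3 Self-Training Finds and Amplifies the Missing Sign

**Proposition 4 (Informal; Lemma 9).** *One step from this probe gives $t$ a weight of sign $b$. Each further step multiplies that weight by at least $n$, until it is of constant order.*

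The weight created in the first step is of order $N^{-1/2}$, ignoring factors of $n$. Sampling noise could overwhelm it if that noise gave $t$ an initial weight much above $1/N$. We show that noise enters this initial weight only at second order. This makes the sample size linear in $N$, and hence makes the checkpoint bound nearly tight.

## 5 When Does the Order of Access Matter?

Fix a known distribution $\mathcal D$ on a space $\mathcal Z$, and a class $\mathcal H$ of $\pm1$-valued functions that is closed under negation. Write $\langle c,h\rangle=\mathbb E_{\mathcal D}[ch]$. An instance with *advantage* $\varepsilon$ consists of $h\in\mathcal H$, a function $c:\mathcal Z\to[-\frac12,\frac12]$ with $\langle c,h\rangle\ge\varepsilon$, and a sign $b$.

In both domains $z\sim\mathcal D$. Source inputs are $(z,0)$ and target inputs are $(z,by)$. We consider two tasks.

- **Weak teacher.** On the source $y=h(z)$, and on the target $\mathbb E[y\mid z]=c(z)$. The *forward* order is L→U, as in self-training.
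- **Weak labels.** On the target $y=h(z)$, and on the source $\mathbb E[y\mid z]=c(z)$. The *forward* order is U→L, as in pretraining.

A pipeline solves a task if, on every instance, its target accuracy exceeds $3/4$ with probability at least $2/3$.

Let $\mathrm{Agn}(\varepsilon)$ be the SQ cost of agnostically learning $\mathcal H$ under $\mathcal D$. That is, for arbitrary labels, the learner must output with probability at least $3/4$ a classifier $F$ with $\mathbb E[yF]\ge\sup_{h}\mathbb E[yh]-\varepsilon$. Let $\mathrm{Real}(\varepsilon)$ be the same cost when the labels come from a member of $\mathcal H$.

**Theorem 5.** *Let $0<\varepsilon\le1/20$. For either task, the forward order has SQ cost at most $\mathrm{Real}(\varepsilon/2)+2/\varepsilon$. The optimal SQ cost $\mathrm{Rev}(\varepsilon)$ of the reverse order satisfies*
$$\mathrm{Agn}(7\varepsilon)\le\mathrm{poly}(\mathrm{Rev}(\varepsilon),1/\varepsilon),\qquad \mathrm{Rev}(10\varepsilon)\le\mathrm{poly}(\mathrm{Agn}(\varepsilon),1/\varepsilon),$$
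*where the polynomials do not depend on $\mathcal H$ or $\mathcal D$.*

**Example.** For homogeneous halfspaces under $\mathcal N(0,I_n)$, estimating $\mathbb E[yz]$ gives $\mathrm{Real}(\varepsilon)=\mathrm{poly}(n/\varepsilon)$. For fixed small $\varepsilon$ and large $n$, it is known that $\mathrm{Agn}(\varepsilon)=n^{\Theta(1/\varepsilon^2)}$ [6]. So a linear teacher with constant advantage $\varepsilon$ can be exploited at cost $\mathrm{poly}(n/\varepsilon)$ by pseudolabeling. The best pretrain-then-finetune pipeline costs $n^{\Theta(1/\varepsilon^2)}$.

**Theoretical comparison with SSL.** The following elementary observation shows that shift is essential to Theorem 1.

**Proposition 6.** *(i) Suppose the two input marginals are within total variation $1/(4Q)$. Then any SQ pipeline of cost $Q$, with any schedule, can be simulated by one labeled stage of cost $2Q$.*

*(ii) Suppose $P_S=P_T$ and a pipeline outputs a classifier with a $B$-bit description in a fixed encoding. Then one labeled stage with $O(B/\varepsilon^2)$ examples and unlimited computation matches its accuracy to within $\varepsilon$, with probability $0.99$.*

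In SSL, a second visit may still save labels, but polynomially many labels replace it in these models. In Theorem 1, unlimited source labels do not.

## 6 Connections to Prior Work

**Prior work analyzing contrastive learning and self-training.** The closest work is Garg et al. [9], which supplies our question and most of the algorithm. Guarantees for self-training appear in [2, 4, 8, 21], and guarantees for contrastive transfer in [11, 19]. These works analyze specified objectives. Theorem 1 instead bounds all algorithms with a given schedule.

**Prior work on interaction in learning.** The idea that one part of a distribution holds the key to another comes from the masked parities of Kasiviswanathan et al. [13]. Daniely and Feldman [5] prove lower bounds when label-dependent queries are non-adaptive. Our stages are all fully adaptive.

Part (iii) of Theorem 1 is an embedding of pointer chasing [17]. Chen, Papadimitriou and Peng [3] use pointer chasing for memory bounds in supervised continual learning. Near-orthogonality of periodic ridge functions is a known source of hardness [18], and high-frequency encodings give related sketching bounds [16].

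The lower-bound tools are therefore classical. Our contribution is a UDA problem to which they apply and which an existing, generic training pipeline solves, with sample size nearly matching the checkpoint bound.

**Prior work on agnostic learning.** Theorem 5 adapts the equivalence between query release and agnostic learning of Gupta et al. [10]. Its proof uses a sign-flipping argument as in [5], the query decomposition of [1], and distribution-specific boosting [7, 12]. Klivans et al. [15] relate a different model of shift, in which the learner may reject, to reliable agnostic learning.

## 7 Conclusion

In the SQ and checkpoint models, the complementarity of pretraining and self-training can belong to the task itself. A unified method that matches STOC on all tasks must use unlabeled data both before and after some use of the labels, or pay the costs in Theorem 1.

Our tasks are worst-case constructions, and we do not claim that benchmarks share their structure. One labeled example from the target bulk would solve them, so the result is specific to unsupervised adaptation. The upper bound uses the hinge loss in the probe, and we do not prove it for the exponential loss. Theorem 5 concerns query cost rather than running time. Extending it to unknown, unequal input distributions is open.

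# Appendix

## A Formal Statements from Sections 3 and 4

Constants $c$ and those in $O(\cdot)$ are absolute. The notation $O^*(\cdot)$ also hides a fixed power of $n$. A quantity is *negligible* if it is $e^{-\Omega(n^2)}$. Since $K\le e^n$ and $\beta\ge e^{-n}$, a sum of $K$ negligible terms is smaller than any fixed power of $\beta/n$. We write $\varphi$ for the standard normal density and $\xi$ for a standard normal variable.

At any fixed input, Hoeffding's inequality over the signs $e$ gives
$$\Pr(|r_S|>\delta)\le2\exp\!\big(-\delta^2/(2N\beta^2)\big)=2e^{-n^2/2}.$$
Hence, with the norm taken in Gaussian $L^2$,
$$\mathbb E_{\rm task}\|\rho_S-r_S\|^2\le2(N\beta)^2e^{-n^2/2}, \tag{4}$$
and the same bound holds for $\rho_T-r_T$.

Call a task *regular* if both squared norms are at most $e^{-n^2/4}$. By Markov's inequality, all but a negligible fraction of tasks are regular. Sections A.1–A.4 concern a fixed regular task.

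### A.1 Analysis of Contrastive Pretraining

Let $\Sigma^\circ$ be the pooled second-moment matrix when $\rho_T$ is replaced by zero. It is block diagonal with respect to $p$, $(z,z)$ and $(t,t)$, with
$$\mathbb E pp^\top=\tfrac12(I+\delta aa^\top),\qquad \mathbb Ezz^\top=\tfrac12\big(1+(1-\delta)\delta^2\big)I,\qquad\mathbb Et^2=\tfrac12(1-\delta).$$
The true matrix differs only through $\mathbb E[\rho_T(G)G]$, which is negligible by regularity and Lemma 10(b).

**Lemma 7.** *There are $c_1,c_2,c_3\in[2,3]$, depending only on $n$, such that*
$$\Phi x=(c_1\langle a,p\rangle,\ c_2z,\ c_3t)$$
*solves (1) for $\Sigma^\circ$. Suppose $\hat\Sigma$ is symmetric and $\|\hat\Sigma-\Sigma^\circ\|\le\epsilon\le\delta^2$. Let $\hat\Phi$ solve (1) for $\hat\Sigma$, and put $\hat H=\hat\Phi^\top\hat\Phi$. Then:*

*(a) after an orthogonal change of feature coordinates, $\|\hat\Phi-\Phi\|=O^*(\epsilon)$;*

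*(b) the block $\hat H_{tz}$ has norm $O^*(\epsilon)$;*

*(c) if $\hat\Sigma_{tp}=0$, then $\hat H_{tp}$ has norm $O^*(\epsilon^2)$.*

*Proof.* For a second-moment matrix $\Sigma$, let $D=\mathrm{diag}(\Sigma)$ and $\Sigma_A=\Sigma/4+D/12$. Problem (1) minimizes $\frac16\mathrm{tr}(\Phi D\Phi^\top)$ subject to $\Phi\Sigma_A\Phi^\top=I$. Up to an orthogonal map, the rows of a solution are the $\Sigma_A$-orthonormal solutions of $D\phi_l=\lambda_l\Sigma_A\phi_l$ with the $k$ smallest eigenvalues.

For $\Sigma^\circ$, the matrix $D$ is scalar on each block. Thus $\lambda_l=12/(3s_l+1)$, where $s_l$ ranges over the eigenvalues of $D^{-1}\Sigma^\circ$:

| Directions | $s_l$ | Multiplicity |
|---|---|---|
| sums of duplicated coordinates | $2$ | $n+1$ |
| $a$ | $(1+\delta)/(1+\frac{\delta}{2n})$ | $1$ |
| the rest of the $p$ block | $1/(1+\frac{\delta}{2n})$ | $2n-1$ |
| differences of duplicated coordinates | $0$ | $n+1$ |

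The first two rows are selected, with an eigengap $\Omega(\delta)$. Normalizing gives the stated $\Phi$, with $c_1^2\to6$ and $c_2^2,c_3^2\to48/7$.

Now $R(\lambda)=(\lambda\Sigma_A-D)^{-1}=\sum_l\phi_l\phi_l^\top/(\lambda-\lambda_l)$. Therefore
$$\Phi^\top\Phi=\frac1{2\pi\sqrt{-1}}\oint R(\lambda)\,d\lambda,$$
where the contour is the circle about zero through the middle of the gap. On this circle, $\|R\|=O(1/\delta)$.

Passing to $\hat\Sigma$ perturbs $\lambda\Sigma_A-D$ by a matrix $E(\lambda)$ of norm $O(\epsilon)$. No eigenvalue crosses the circle along the segment from $\Sigma^\circ$ to $\hat\Sigma$. So the same integral represents $\hat H$, with integrand
$$\hat R=R-RER+O(\epsilon^2/\delta^3).$$
This gives $\|\hat H-\Phi^\top\Phi\|=O^*(\epsilon)$, and hence (b). If $\hat\Sigma_{tp}=0$, then $E_{tp}=0$. Since $R$ is block diagonal, the first two terms then have zero $tp$ block, which gives (c).

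For (a), use the inequality
$$\min_{O^\top O=I}\|O\hat\Phi-\Phi\|_F\le\frac{2\|\hat\Phi^\top\hat\Phi-\Phi^\top\Phi\|_F}{\sigma_k(\Phi)}$$
from [20, Lemma 5.4], where the least singular value satisfies $\sigma_k(\Phi)\ge2$. ∎

Both (2) and (3) commute with orthogonal changes of feature coordinates. We therefore use the coordinates of (a) and write $h=(h_a,h_z,h_t)$.

### A.2 Analysis of the Linear Probe

Let $J_0$ be $J_\Phi$ with $\rho_S$ replaced by zero. Under that source distribution, put $Y=y\langle a,p\rangle$. The vector $yz$ is standard Gaussian and independent of $Y$, so
$$J_0(h)=\mathbb E\big(1-c_1h_aY-c_2\langle h_z,G\rangle\big)_++\tfrac12\|h\|^2 .$$
Because $\langle a,\mu\rangle=1/\sqrt2$, the law of $Y$ depends only on $n$. Its density is at most $2\varphi$, and it has $\mathbb EY^2=1$ and $\mathbb EY=(1-\delta)/\sqrt\pi\ge\frac12$.

By Jensen's inequality, the minimizer of $J_0$ is $h^\circ=(\theta,0,0)$. Here $\theta>0$ and $\theta=c_1\mathbb E[Y\mathbf 1\{c_1\theta Y<1\}]$. Using $Y\mathbf 1\{c_1\theta Y\ge1\}\le c_1\theta Y^2$, we get
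$$c_1\big(\tfrac12-c_1\theta\big)\le\theta\le3 .$$
Thus $\theta\in[0.15,3]$, and $T=1/(c_1\theta)$ lies in $[1/9,10/3]$.

**We fix $\omega\in[n,n+60]$ with $\sin(\omega T)=1$.** This is possible because $2\pi/T<60$. The number $T$ depends on neither $\omega$ nor the task.

**Lemma 8.** *The minimizer $h^*$ of $J_\Phi$ satisfies*
$$\|h^*\|=\Theta(1),\qquad h^*_t=0,\qquad h^*_z=s\big(\bar u+O(n^{-2})\big)$$
*for a positive $s=\Theta(\beta/n)$. Moreover, up to a negligible term, $\|\nabla J_{\hat\Phi}(h^*)\|=O^*(\|\hat\Phi-\Phi\|)$.*

*Proof.* The odd part of $v\mapsto(1-v)_+$ has derivative $-\frac12(1+\mathbf 1\{|v|<1\})$. Hence $\nabla J_\Phi=\nabla J_0+\Gamma$, where
$$\Gamma(h)=-\tfrac12\,\mathbb E\big[\rho_S\,(1+\mathbf 1\{|h^\top\Phi x|<1\})\,\Phi x\big].$$

At $h^\circ$, replace $\rho_S$ by $r_S$, at negligible cost. The $a$ coordinate vanishes because $\mathbb E\,\mathrm{sgn}\langle u,z\rangle=0$. The $t$ coordinate vanishes because $t=0$ on the source. The $z$ block is
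$$-\frac{c_2\beta}{\sqrt{2\pi}}\sum_je_ju_{g(j)}\,\mathbb E\big[\cos(\omega\langle a_j,p\rangle)\,(1+\mathbf 1\{|\langle a,p\rangle|<T\})\big].$$
For $j\ne i$ we have $|\langle a_j,a\rangle|\le\frac34$, so the term is negligible by Lemma 10(a). For $j=i$, the expectation is $2\varphi(T)/\omega+O(\omega^{-2})$ by Lemma 10(b,c). So, up to a negligible error,
$$\Gamma(h^\circ)=-\kappa\,(0,\bar u,0),\qquad\kappa>0,\quad\kappa=\Theta(\beta/n).$$

Strong convexity gives $\|h^*-h^\circ\|\le2\kappa$. By Lemma 11 and $|\rho_S|\le\delta$,
$$\|\Gamma(h^*)-\Gamma(h^\circ)\|=O(\delta n^2\kappa)=O(\kappa/n^2).$$
Let $\mathsf F$ be the distribution function of $c_1h^*_aY$, so that $0\le\mathsf F'=O(1)$. Gaussian integration by parts gives
$$\nabla_zJ_0(h^*)=h_z^*-c_2\,\mathbb E\big[\mathsf F(1-c_2\langle h_z^*,G\rangle)\,G\big]=\Lambda h_z^*$$
for a scalar $1\le\Lambda=O(1)$. Stationarity now yields $h_z^*=(\kappa/\Lambda)(\bar u+O(n^{-2}))$. Only the regularizer depends on $h_t$, so $h_t^*=0$.

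Finally, compare
$$\nabla J_{\hat\Phi}(h^*)=h^*-\mathbb E\big[\mathbf 1\{yh^{*\top}\hat\Phi x<1\}\,y\hat\Phi x\big]$$
with $\nabla J_\Phi(h^*)=0$. Changing the last factor costs $O(\|\hat\Phi-\Phi\|)$. Lemma 11 bounds the cost of changing the indicator. ∎

### A.3 Analysis of Self-Training

For a head $h$, define its input weights by $h^\top\hat\Phi x=\langle w_p,p\rangle+\langle w_z,z\rangle+w_tt$. Put $\eta=\beta n^{-10}$.

**Lemma 9.** *Suppose $\|\hat\Phi-\Phi\|\le\eta$. Suppose the initial unit head has*
$$|w_t|\le\eta\beta,\qquad w_z=s\big(\bar u+O(n^{-2})\big)$$
*for a positive $s=\Theta(\beta/n)$. Run (3) over $\hat\Phi$, allowing an arbitrary error of norm at most $\eta$ in each expectation. After $n$ steps, the target accuracy is at least $1-2\delta$.*

*Proof.* For any unit head, $w_t=c_3h_t+O(\eta)$ and $\|w_z\|\le4$. On the target bulk, the score is $\gamma y+\sigma\langle v,G\rangle$. Here $\gamma=bw_t$, $\sigma=\delta\|w_z\|\le4\delta$, and $v$ is a unit vector along $w_z$.

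Let $\mathbb E_0$ denote expectation when $y$ is a uniform sign independent of $G$. Relative to that law, the bulk has density $1+by\rho_T(G)$. Since $t=0$ on the rare group, $b$ times the $t$ coordinate of the numerator in (3) equals
$$bh_t+c_3(1-\delta)(A_0+A_1)+O(\eta), \tag{5}$$
where
$$A_0=\mathbb E\,\psi(\gamma+\sigma\xi),\qquad A_1=b\,\mathbb E_0\big[\psi(\gamma y+\sigma\langle v,G\rangle)\,\rho_T(G)\big].$$
The denominator in (3) is $O(1)$, because $|\psi|\le1$ and the target second-moment matrix has bounded norm.

For $\gamma>0$ and $\zeta\ge0$, the average of $\psi(\gamma+\zeta)$ and $\psi(\gamma-\zeta)$ is
$$e^{-\gamma}\cosh\zeta\in[e^{-\gamma},1]\quad\text{if }\zeta<\gamma,\qquad -e^{-\zeta}\sinh\gamma\in[-\gamma,0]\quad\text{if }\zeta>\gamma .$$
Let $\pi_0=\Pr(\sigma|\xi|<|\gamma|)$. Since $A_0$ is odd in $\gamma$,
$$|A_0|\le\pi_0+|\gamma|,\qquad\text{and}\qquad A_0\ge e^{-\gamma}\pi_0-\gamma(1-\pi_0)\ \text{ if }\gamma>0. \tag{6}$$

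**Part 1: the first step.** Initially $\sigma=\Theta(\delta\beta/n)$ and $|\gamma|\le\eta\beta$. Thus $\pi_0$ and $|A_0|$ are $O(\beta n^{-5})$. Also $h_t=O(\eta)$.

In $A_1$, replace $\rho_T$ by $r_T$. Since $\|v-\bar u\|=O(n^{-2})$, Lemma 10(a) makes all terms with $j\ne g(i)$ negligible. For the remaining term, the definition of $b$ gives
$$b f_{g(i)}\sin(\omega\langle u_{g(i)},G\rangle)=\sin(\omega\langle\bar u,G\rangle).$$
Moreover,
$$\mathbb E_0\big|\psi(\gamma y+\sigma\langle v,G\rangle)-\mathrm{sgn}\langle\bar u,G\rangle\big|=O\big(|\gamma|+\sigma+\pi_0+\|v-\bar u\|\big)=O(n^{-2}).$$
Lemma 10(c) now gives $A_1=\beta(2\varphi(0)/\omega+O(n^{-2}))$. By (5), the next head has $bh_t\ge c\beta/n$.

**Part 2: later steps.** Suppose $bh_t\ge c\beta/n$. Then $bh_t\le\gamma\le4$ and $\pi_0\ge\Pr(4\delta|\xi|<\gamma)$.

If $\gamma\le\sqrt\delta$, then $\pi_0=\Omega(\min\{1,\gamma/\delta\})$, while $\gamma\le\sqrt\delta\min\{1,\gamma/\delta\}$. If $\gamma>\sqrt\delta$, then $\pi_0=1-o(1)$. In both cases, (6) gives
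$$A_0=\Omega(\min\{1,\gamma/\delta\}).$$

At most one $j$ has $|\langle u_j,v\rangle|>0.9$. Indeed, two such vectors would have inner product at least $0.81-0.19>\frac12$ in absolute value. Lemma 10(a) therefore gives $|A_1|\le2\beta$. This is $o(A_0)$, because $\gamma/\delta\ge c\beta n^3$ and $\beta=o(1)$.

By (5), for an absolute constant $c'>0$ the next head $h'$ satisfies
$$bh'_t\ge c'\min\{1,bh_t/\delta\}\ge\min\{c',\,n\cdot bh_t\}.$$
Since $\beta\ge e^{-n}$, after $n$ steps we have $\gamma\ge c'$. A bulk point is then misclassified only if $4\delta|\langle v,G\rangle|\ge c'$, which has negligible probability. The rare group has mass $\delta$. ∎

### A.4 Proof of Theorem 1(i)

Let $\epsilon=\beta n^{-C_0}$. The powers of $n$ hidden below do not depend on $C_0$. We choose the constant $C_0$ so large that every $O^*(\epsilon)$ term is at most $\eta$.

**Finite samples.** Use batches of size $m=\mathrm{poly}(n)/\epsilon^2=N\,\mathrm{poly}(n)$. All the vectors being averaged have second moment $O^*(1)$. Condition on earlier batches, and apply Markov's inequality and a union bound. With probability at least $1-1/n$:

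- the empirical pooled matrix satisfies $\|\hat\Sigma-\Sigma^\circ\|\le\epsilon$;
- the empirical gradient of (2) at $h^*$ is within $\epsilon$ of $\nabla J_{\hat\Phi}(h^*)$;
- the labeled inputs have average norm $O^*(1)$;
- each of the $n$ self-training averages has error at most $\epsilon$.

Let $\hat h$ be the empirical probe. Lemmas 7 and 8, with strong convexity of the empirical objective, give
$$\|\hat\Phi-\Phi\|+\|\hat h-h^*\|=O^*(\epsilon).$$
As $\|\hat h\|=\Theta(1)$, all hypotheses of Lemma 9 follow except the bound on $w_t$.

For that bound, use the optimality condition of the empirical hinge objective. It says that
$$\hat h=\hat\Phi\nu,\qquad\nu=\frac1m\sum_l\alpha_ly_lx_l,\qquad\alpha_l\in[0,1].$$
Thus $\nu=(\nu_p,\nu_z,\nu_z,0,0)$ and $\|\nu\|=O^*(1)$. Also $c_2\nu_z=(\Phi\nu)_z=\hat h_z+O^*(\epsilon)$, so $\|\nu_z\|=O(\beta)$.

No input in either domain has both $p\ne0$ and $t\ne0$. Hence $\hat\Sigma_{tp}=0$ exactly. By Lemma 7(b,c), the $t$ block of $\hat\Phi^\top\hat h=\hat H\nu$ is
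$$\hat H_{tp}\nu_p+\hat H_{tz}(\nu_z,\nu_z)=O^*(\epsilon^2+\epsilon\beta)=O^*(\epsilon\beta).$$
So $|w_t|\le\eta\beta$ after normalization, and Lemma 9 applies.

Computing and storing $\hat\Phi$ and $\hat h$ to precision $\epsilon^2$ changes $\hat H$ and the input weights by $O^*(\epsilon^2)$, which these bounds absorb. The checkpoints therefore need $O(d^2\log(1/\epsilon))=O(d^2\log(dN))$ bits. The eigenproblem and the convex program take $\mathrm{poly}(dN)$ time.

**Statistical queries.** An input coordinate exceeds $n$ in absolute value with negligible probability. After truncating and rescaling, each required expectation can be estimated by bounded queries.

Estimate the pooled matrix to accuracy $\epsilon^2/2$. The minimizer of $J_{\hat\Phi}$ lies in the ball of radius 2, since $J_{\hat\Phi}(0)=1$. Run projected subgradient descent on that ball for $O(\epsilon^{-8})$ steps, with gradient errors at most $\epsilon^4$. The average iterate $\hat h$ has objective gap $O(\epsilon^4)$, so it is within $O(\epsilon^2)$ of the minimizer.

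Lemmas 7 and 8 give $\|\hat\Phi-\Phi\|+\|\hat h-h^*\|=O^*(\epsilon^2)$. Since $h_t^*=0$, we get $|w_t|=O^*(\epsilon^2)\le\eta\beta$. Estimate each self-training expectation to accuracy $\epsilon$ and apply Lemma 9. The total cost is $\mathrm{poly}(dN)$. ∎

### A.5 Proof of Theorem 1(ii) and (iii)

Both parts reduce to predicting $b$. For a classifier $F$, let
$$\bar F=\mathbb E[t\,F(0,\delta G,\delta G,t,t)],$$
where $t$ is a uniform sign independent of $G$. Removing $\rho_T$ changes the bulk by at most $\delta/2$ in total variation. So the target accuracy of $F$ is at most
$$\delta+(1-\delta)\Big(\frac{1+b\bar F}2+\frac\delta2\Big).$$
If the output $F$ is determined by a random variable $V$, it follows that
$$\mathbb E[\text{accuracy}]\le\tfrac12+\delta+\tfrac12\,\mathbb E\big|\mathbb E[b\mid V]\big|. \tag{7}$$
In both parts we condition on the pipeline's random coins.

**Part (ii).** The *null answer* to a query is its expectation with $\rho_S$ and $\rho_T$ replaced by zero. The oracles return the null answer when it is within $1/Q$ of the truth, and return the truth otherwise.

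Consider an ideal run in which the first two stages always receive null answers, while the last stage uses the source oracle. Null target answers depend only on $a$, and the source does not depend on $f$. So the ideal output is determined by the parameters other than $f$. Given those parameters, $b=e_if_{g(i)}$ is uniform. By (7), the ideal run has expected accuracy at most $\frac12+\delta$.

It remains to bound the probability that one of its null answers is invalid. A first-stage query $q$ is independent of the task. Its null answer has error $\mathbb E[q_o\rho_S]$, where $q_o(x)=\frac12(q(x,1)-q(x,-1))$. Averaging over the independent signs $e_j$ gives
$$\mathbb E_{\rm task}\big(\mathbb E[q_or_S]\big)^2=\beta^2\sum_j\mathbb E_{\rm task}\Big(\mathbb E\big[q_o\,\mathrm{sgn}\langle u_{g(j)},z\rangle\cos(\omega\langle a_j,p\rangle)\big]\Big)^2\le\frac{N\beta^2}K.$$
The inequality uses Lemma 10(d), since $\sigma_j$ is uniform on $\mathcal C$ and independent of $u_{g(j)}$. Together with (4), the mean squared error is at most $1/K$.

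In the second stage, null answers about source inputs are exact. A target query depends only on $a$, which is independent of $(u_j,f_j)_{j\le N}$. Its null answer has error $(1-\delta)\mathbb E[q_o(G)\rho_T(G)]$, where $q_o$ is now the part of the query on the bulk that is odd in $t$. The same calculation, with the signs $f_j$ and the sine family, bounds the mean squared error by $1/K$.

By Markov's inequality, each null answer is invalid with probability at most $Q^2/K$. The real and ideal runs therefore differ with probability at most $Q^3/K$. ∎

**Part (iii).** Condition also on the lists $(\sigma_j)$ and $(u_j)$. The first checkpoint $W_1$ is a function of $(g,e)$. The unlabeled distributions depend only on $(i,f)$, so the second checkpoint has the form $W_2(W_1,i,f)$. The output is determined by $V=(g,e,i,W_2)$.

For fixed $w,i,j$, define
$$\Delta(w,i,j)=\mathbb E_f\big|\mathbb E[f_j\mid W_2(w,i,f)]\big|\in[0,1].$$
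Since $f$ is independent of $(g,e,i)$,
$$\mathbb E\big|\mathbb E[b\mid V]\big|=\mathbb E\,\Delta(W_1,i,g(i)).$$

The signs $f_j$ are independent, so $\sum_jI(f_j;W_2(w,i,f))\le B\ln2$. Pinsker's and Jensen's inequalities give, for every $w$ and $i$,
$$\frac1N\sum_j\Delta(w,i,j)\le\sqrt{2B\ln2/N}.$$

Similarly, $\sum_lI(g(l);W_1)\le B\ln2$. Thus the law of $(W_1,i,g(i))$ is within total variation $\sqrt{B\ln2/(2N)}$ of the law of $(W_1,i,j)$, where $j$ is independent and uniform. Adding the two bounds gives $\mathbb E|\mathbb E[b\mid V]|\le2\sqrt{B/N}$. Now apply (7). ∎

## B Proofs from Section 5

### B.1 Proof of Theorem 5

In both tasks, one domain is *clean*: it presents pairs $(z,h'(z))$ with $h'\in\mathcal H$. The other is *noisy*: it presents pairs $(z,s)$, where $s$ is a sign with $\mathbb E[s\mid z]=c'(z)$.

For the weak teacher, $(h',c')=(h,bc)$. For weak labels, $(h',c')=(bh,c)$. In either case $b\langle c',h'\rangle\ge\varepsilon$, and knowing $b$ gives perfect target accuracy. The forward order visits the clean domain first.

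**Forward order.** Learn $\hat h$ with $\mathbb E|\hat h-h'|\le\varepsilon/2$. Then $b\langle c',\hat h\rangle\ge3\varepsilon/4$. One query for $\mathbb E[s\hat h(z)]$ with tolerance $\varepsilon/2$ reveals $b$.

**Reverse order.** A *$(Q,\varepsilon)$-detector* is a random list of at most $Q$ functions $\chi:\mathcal Z\to[-1,1]$ with the following property. Whenever $|c|\le\frac12$ and $\langle c,h\rangle\ge\varepsilon$ for some $h\in\mathcal H$, with probability at least $1/3$ some listed function has $|\langle\chi,c\rangle|>1/Q$.

Every query to the noisy domain can be written as $q_0(z)+s\chi(z)$. Its null answer is $\mathbb E_{\mathcal D}q_0$, which has error $|\langle\chi,c'\rangle|$. In Steps 1 and 2, the noisy oracle gives the null answer whenever it is valid. All other answers are exact.

*Step 1: a reverse pipeline of cost $Q$ gives a $(Q,\varepsilon)$-detector.* Run its first stage on null answers and list the functions $\chi$. Given $c$ and $h$ as in the definition, consider the two instances with $h'=h$ and $(c',b)=\pm(c,1)$. If no listed function has $|\langle\chi,c\rangle|>1/Q$, the pipeline produces the same output on both.

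The two targets label every input oppositely. For weak labels they have the same marginal, so the two accuracies sum to 1. For the weak teacher, each value of the last coordinate has conditional probability at most $3/4$, so the accuracies sum to at most $3/2$. A common output therefore fails on at least one instance. Each failure probability is at most $1/3$, so detection has probability at least $1/3$.

*Step 2: an agnostic learner with excess $\varepsilon$ and cost $Q$ gives a $(Q+2/\varepsilon,2\varepsilon)$-detector.* Run it on null answers. List the functions $\chi$ and its output $F$. Suppose $\langle c,h\rangle\ge2\varepsilon$. Unless some query has $|\langle\chi,c\rangle|>1/Q$, this run agrees with the run on labels of conditional mean $c$. Hence, with probability at least $3/4$, either such a query exists or $\langle F,c\rangle\ge\varepsilon$.

*Step 3: boosting a detector.* Take a $(Q,\varepsilon)$-detector, increasing $Q$ if necessary so that $\tau=1/Q\le\varepsilon$. For any $|c'|\le1$, we construct $\bar c:\mathcal Z\to[-1,1]$ such that
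$$\sup_{h\in\mathcal H}|\langle c'-\bar c,h\rangle|\le4\varepsilon,\qquad|\langle c'-\bar c,\mathrm{sgn}\,\bar c\rangle|\le3\varepsilon. \tag{8}$$
The construction has cost $\mathrm{poly}(Q)$ and succeeds with probability $0.99$.

Start with $\bar c=0$. In each round, draw $O(\log Q)$ fresh lists and add the function $\mathrm{sgn}\,\bar c$. Estimate each $\langle\chi,c'-\bar c\rangle$ to within $\tau$, using that $\mathcal D$ is known. If an estimate exceeds $2\tau$ in magnitude, add $\pm\tau\chi$ to $\bar c$ with the matching sign, and clip to $[-1,1]$. Otherwise stop.

Each update lowers $\|c'-\bar c\|^2$ by at least $2\tau^2-\tau^2=\tau^2$, so there are at most $Q^2$ updates. The stopping rule gives the second bound in (8).

If the first bound fails, the detector applies to $(c'-\bar c)/4$. Each list then has probability at least $1/3$ of containing a function whose correlation with $c'-\bar c$ exceeds $4\tau$ in magnitude. Such a function prevents stopping. A union bound over the rounds proves (8).

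*Conclusion.* By (8), for every $h\in\mathcal H$,
$$\langle c',\mathrm{sgn}\,\bar c\rangle\ge\mathbb E|\bar c|-3\varepsilon\ge\langle\bar c,h\rangle-3\varepsilon\ge\langle c',h\rangle-7\varepsilon .$$
So Steps 1 and 3 give the bound on $\mathrm{Agn}(7\varepsilon)$.

Conversely, Steps 2 and 3 let the noisy stage find $\bar c$ with $\sup_h|\langle c'-\bar c,h\rangle|\le8\varepsilon$. The clean stage learns $\hat h$ with $\mathbb E|\hat h-h'|\le\varepsilon$, at cost $\mathrm{Real}(\varepsilon)\le\mathrm{Agn}(\varepsilon)$. Both succeed with probability at least $0.74$. At advantage $10\varepsilon$ we then have $b\langle\bar c,\hat h\rangle\ge\varepsilon$, which reveals $b$. ∎

### B.2 Proof of Proposition 6

For (i), answer each target query using the source, with tolerance $1/(2Q)$. The two expectations differ by at most $1/(2Q)$, so the answer is valid.

For (ii), minimize empirical error over all $2^B$ descriptions. Hoeffding's inequality and a union bound give the claim. ∎

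## C Additional Lemmas

**Lemma 10.** *Let $G$ be standard Gaussian, let $u,v$ be unit vectors, and let $\omega\in[n,n+60]$.*

*(a) If $|\chi|\le1$, then $|\mathbb E[\chi(\langle v,G\rangle)\sin(\omega\langle u,G\rangle)]|\le e^{-\omega^2(1-\langle u,v\rangle^2)/2}$. The same holds with cosine.*

*(b) $\mathbb E\cos(\omega\xi)=e^{-\omega^2/2}$ and $\mathbb E[G\sin(\omega\langle u,G\rangle)]=\omega e^{-\omega^2/2}u$.*

*(c) For $T>0$,*
$$\mathbb E[\mathbf 1\{|\xi|<T\}\cos\omega\xi]=\frac{2\varphi(T)\sin\omega T}\omega+O(\omega^{-2}),\qquad\mathbb E[\mathrm{sgn}(\xi)\sin\omega\xi]=\frac{2\varphi(0)}\omega+O(\omega^{-2}).$$

*(d) Let $v_1,\dots,v_K$ be unit vectors with pairwise inner products at most $\frac34$ in absolute value. For every $|q|\le1$,*
$$\sum_l\big(\mathbb E[q(G)\sin(\omega\langle v_l,G\rangle)]\big)^2\le1.$$
*The same holds with cosine.*

*Proof.* For (a), condition on $\langle v,G\rangle$ and use the characteristic function of the remaining Gaussian part of $\langle u,G\rangle$. Part (b) follows from the Gaussian characteristic function and its derivative. For (c), integrate by parts twice, using that $\varphi'$ is bounded and $\varphi''$ is integrable.

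For (d), consider the Gram matrix of the $K$ functions. Its diagonal entries are $\frac12$ up to a negligible term. Its other entries are negligible by (a). So its operator norm is at most 1, and the sum is at most $\mathbb Eq^2\le1$. ∎

**Lemma 11.** *Let $V,V',W$ be jointly Gaussian and centered, with $\mathbb EV^2=\Omega(1)$, $\mathbb EW^2=O(1)$ and $\mathbb E(V-V')^2\le\epsilon^2$. Let $\mathcal E$ be the event that $1$ or $-1$ lies between $V$ and $V'$. Then $\mathbb E[|W|\mathbf 1_{\mathcal E}]=O(n^2\epsilon)$, up to a negligible term.*

*Proof.* Outside an event of negligible probability, $|V-V'|\le n\epsilon$ and $|W|=O(n)$. By Cauchy–Schwarz, the exceptional event contributes a negligible amount. Elsewhere, $\mathcal E$ requires $V$ to be within $n\epsilon$ of $\pm1$. This has probability $O(n\epsilon)$, since $V$ has bounded density. ∎
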